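# Agnostic learning with a few known utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhatia, Bartlett, Dragan and Steinhardt showed that a learner who can compare sums of $k$ unknown utilities has minimax excess risk $\Theta(1/k)$. We determine how far this rate can be improved when the expert also supplies $m$ numbers.

For fixed $m$, the minimax risk is $\Theta(k^{-(m+1)})$. Each number gains exactly one factor of $k$, however large the dataset is. For fixed $k$, put $h=\lfloor k/2\rfloor$ and let $v$ be the VC dimension of the decision class. The risk is $\Theta(m^{-h}\min\{1,\sqrt{v/m}\})$ if the numbers are exact, and $\Theta(\min\{m^{-h/(2h+1)},\sqrt{v/m}\})$ if they are noisy. These exponents are the classical ones for a function of one variable with $h$ derivatives, although the utility is an arbitrary bounded function. The lower bounds come from large boxes of indistinguishable utilities, built from sets of integers with distinct $h$-fold sums.

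The results also apply to an expert who only compares. Excess risk $\varepsilon$ requires comparisons of order $\Omega(1/\varepsilon)$. We show that $\Theta(\log^2(1/\varepsilon))$ high-order comparisons are necessary and sufficient when the remaining ones have logarithmic order.

## 1 Introduction

The cost of a wrong decision depends on its context, and a learner is rarely told what that cost is. Bhatia, Bartlett, Dragan and Steinhardt [BBDS21] formalized this as *agnostic learning with unknown utilities*. The learner must compete with the best rule in a class $\mathcal F$ under an arbitrary utility $u^*(x,y)\in[0,1]$. Its information comes from *$k$-comparisons*, in which an expert says which of two ways of deciding $k$ contexts has the larger total utility. They proved that the minimax excess risk is $\Theta(1/k)$. To reach risk $\varepsilon$ on $n$ samples, their algorithm Comptron asks about $n\log(1/\varepsilon)$ comparisons of order $1/\varepsilon$.

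That framework excludes numerical answers because people find them hard to give. An expert who cannot price every mistake may still be able to price a few. On their own, a few values are of no use, since an arbitrary utility at one context says nothing about another. The question is what they are worth once comparisons have tied the contexts together.

Consider three mistakes with costs $1$, $\alpha$ and $\beta$, where $\beta<\alpha<1/k$. No $k$-comparison can measure $\alpha$ or $\beta$ against $1$, so both are uncertain by about $1/k$. But comparisons do determine $\beta/\alpha$ to within $O(1/k)$. Revealing $\alpha$ therefore determines $\beta$ to within $O(1/k^2)$. One might expect a larger dataset to contain many independent uncertainties of size $1/k$. We show that it never does.

The closest earlier results concern rankings, which correspond to $k=2$. Xu, Balakrishnan, Singh and Dubrawski [XBSD20] showed that a ranking and $m$ noisy labels give root mean squared error $m^{-1/3}$ up to logarithms, and that this is optimal. Amanatidis, Birmpas, Filos-Ratsikas and Voudouris [ABFV21] studied rankings with a few exact values in voting. We know of no earlier bounds that combine values with comparisons of higher order.

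**Our Contributions.** We prove lower bounds, and give matching algorithms, for three kinds of additional feedback: exact values, noisy ratings and comparisons of unrestricted order. The case $m=0$ recovers the rate of [BBDS21], and the case $k=2$ recovers the exponent of [XBSD20]. Behind the rates for fixed $k$ is a structural fact. The utilities that $k$-comparisons cannot tell apart have worst-case metric entropy $\Theta(\varepsilon^{-1/\lfloor k/2\rfloor})$.

**Paper Organization.** Section 2 sets up the model and Section 3 states the results. Section 4 proves the upper bounds and Section 5 the lower bounds. The appendices discuss further related work and contain the remaining proofs.

## 2 Problem formulation

As in [BBDS21], decisions are binary and $u^*:\mathcal X\times\{0,1\}\to[0,1]$ is arbitrary. For a distribution $\mathcal D$ on $\mathcal X$ and a class $\mathcal F$ of decision rules, write
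$$U(f)=\mathbb E_{x\sim\mathcal D}[u^*(x,f(x))],\qquad \mathsf{err}(f)=\sup_{f'\in\mathcal F}U(f')-U(f).$$
We take $\mathcal D$ to be known and to have finite support $S$, of any size. This includes the empirical distribution of a sample, and Corollary 1 adds the sampling error. The norm $\|\cdot\|$ is that of $L_2(\mathcal D)$. Throughout, $k\ge2$ and $h=\lfloor k/2\rfloor$.

**Comparison Oracle.** A comparison of order $k$ lists at most $k$ contexts $x_i$, with repetitions allowed, and decisions $y_i,y_i'$. It returns whether $\sum_iu^*(x_i,y_i)\ge\sum_iu^*(x_i,y_i')$.

Let $y_x$ be the better decision at $x$, with $y_x=1$ on ties, and let $\Delta(x)=u^*(x,y_x)-u^*(x,1-y_x)$. Comparisons of order two find every $y_x$ and a maximizer $x_0$ of $\Delta$ on $S$. If $\Delta(x_0)=0$, every rule is optimal. Otherwise define the *normalized gap* $g=\Delta/\Delta(x_0)\in[0,1]^S$.

By asking each comparison in both directions, the learner obtains the sign of $\langle q,g\rangle$, in $\{-,0,+\}$, for any $q\in\mathbb Z^S$ with $\|q\|_1\le k$. The comparisons therefore locate $g$ in its *cell*
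$$\mathcal C_k(g)=\bigl\{\phi\in[0,1]^S:\ \phi(x_0)=1,\ \ \operatorname{sign}\langle q,\phi\rangle=\operatorname{sign}\langle q,g\rangle\text{ for all }q\in\mathbb Z^S,\ \|q\|_1\le k\bigr\}.$$
We assume that comparisons are answered correctly. Independent flips with probability bounded away from $1/2$ can be removed by repetition, as in [BBDS21].

**Additional Queries.** The learner may also make $m$ adaptive queries of one of the following types.

- A *value query* at $x$ returns $g(x)$.
- A *rating* of $x$ returns $g(x)$ plus independent standard Gaussian noise.
- An *unrestricted comparison* is a comparison of any order.

Values are thus reported on the scale on which the costliest mistake costs $1$. If the expert reports $\Delta(x)$ instead, one more value query, at $x_0$, converts the answers.

**Problem Statement.** For $v\in\{1,2,\dots,\infty\}$, define
$$\mathfrak M^{\rm val}_k(m,v)=\sup_{\mathcal D,\ \mathrm{VC}(\mathcal F)\le v}\ \inf_{\hat f}\ \sup_{u^*}\ \mathbb E[\mathsf{err}(\hat f)].$$
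The infimum is over randomized learners that output $\hat f\in\mathcal F$ after any number of $k$-comparisons and at most $m$ value queries. Define $\mathfrak M^{\rm rat}_k$ and $\mathfrak M^{\rm cmp}_k$ in the same way for the other two query types. The symbols $\asymp_k$, $C_k$ and $c_k$ involve positive constants that depend only on $k$.

## 3 Main results

### 3.1 Excess risk with exact values

**Theorem 1.** *Let $k\ge2$ and $v\ge1$.*

*(a) For $m\ge1$,*
$$\mathfrak M^{\rm val}_k(m,v)\asymp_k m^{-h}\min\{1,\sqrt{v/m}\}.$$

*(b) For $m\ge0$,*
$$\frac{(4k)^{-(m+1)}}{4(m+1)(m+2)}\ \le\ \mathfrak M^{\rm val}_k(m,v)\ \le\ 5\binom{m+h}{m+1}^{-1}.$$
*In particular, the risk is $\Theta(k^{-(m+1)})$ for fixed $m$.*

*(c) As $\varepsilon\to0$, the least $k+m$ with $\mathfrak M^{\rm val}_k(m,v)\le\varepsilon$ is $\Theta(\log(1/\varepsilon))$.*

Each resource sets the exponent of the other. For a rich class, risk $\varepsilon$ takes $\Theta(1/\varepsilon)$ values at order two, $\Theta(\varepsilon^{-1/2})$ at order four, and $\Theta(\varepsilon^{-1/3})$ at order six. An odd order improves on the preceding even order by at most a constant factor. Part (c) shows that using both resources is exponentially cheaper than the order $1/\varepsilon$ needed without values. When $k$ and $m$ grow together, we determine the risk only up to a constant in the exponent.

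### 3.2 Excess risk with noisy ratings

The reason for avoiding numbers in [BBDS21] is that they are unreliable. The order of the comparisons still sets the rate when every number carries constant noise.

**Theorem 2.** *For $k\ge2$ and $m,v\ge1$,*
$$\mathfrak M^{\rm rat}_k(m,v)\asymp_k\min\bigl\{m^{-h/(2h+1)},\ \sqrt{v/m}\bigr\}.$$
*The upper bound uses only ratings of independent draws from $\mathcal D$.*

The upper bound rests on the size of a cell. Let $H_k(\varepsilon)$ be the supremum, over $\mathcal D$ and $g$, of the logarithm of the least cardinality of an $\varepsilon$-net of $\mathcal C_k(g)$ in $L_2(\mathcal D)$.

**Theorem 3.** *We have $H_k(\varepsilon)\le C_k\varepsilon^{-1/h}$ for $0<\varepsilon\le1$, and $H_k(\varepsilon)\ge c_k\varepsilon^{-1/h}$ for all sufficiently small $\varepsilon$.*

Functions on $[0,1]$ with $h$ bounded derivatives have the same entropy [KT59]. Their rates for interpolation, randomized integration [Bak59] and regression [Sto82] are $m^{-h}$, $m^{-h-1/2}$ and $m^{-h/(2h+1)}$. All three appear above. In this sense, comparisons of order $2h$ are worth $h$ derivatives.

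### 3.3 Excess risk with comparisons alone

**Theorem 4.**

*(a) For $k\ge2$ and $m\ge1$, we have $\mathfrak M^{\rm cmp}_k(m,\infty)\asymp_k m^{-h}$.*

*(b) Let $\Lambda=\lceil\log_2(1/\varepsilon)\rceil$ and $k=2\Lambda+10$. As $\varepsilon\to0$, the least $m$ with $\mathfrak M^{\rm cmp}_k(m,\infty)\le\varepsilon$ is $\Theta(\Lambda^2)$.*

*Both lower bounds hold even if the $m$ queries are arbitrary yes/no questions about $u^*$.*

The next statement counts every query. Let $\hat U_n$ be the empirical utility on a sample $x_1,\dots,x_n$ from an arbitrary distribution, and let $f_{\rm ERM}$ maximize it over $\mathcal F$.

**Corollary 1.** *For $0<\varepsilon<1/2$, a deterministic learner achieves*
$$\mathsf{err}(\hat f)\le2\sup_{f\in\mathcal F}|U(f)-\hat U_n(f)|+\frac{\varepsilon}{n}\sum_{i=1}^n\mathbb I[f_{\rm ERM}(x_i)\ne y_{x_i}]$$
*with $O(n\Lambda\log^2(n\Lambda))$ comparisons of order $O(\Lambda)$ and $O(\Lambda^2)$ comparisons of order $O(\Lambda/\varepsilon)$.*

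This is the guarantee of Comptron [BBDS21, Corollary 1]. The number of high-order comparisons falls from $\Theta(n\Lambda)$ to $O(\Lambda^2)$, which depends on neither $n$ nor $\mathcal F$.

## 4 Excess-risk upper bounds

Put $G(f;\phi)=\mathbb E_x[\phi(x)\,\mathbb I[f(x)=y_x]]$. Then $U(f)$ equals a constant plus $\Delta(x_0)G(f;g)$, and $\Delta(x_0)\le1$. Following [BBDS21], we estimate $g$ by some $\hat g$ and let the *plug-in rule* $\hat f$ maximize $G(\cdot\,;\hat g)$. If $f^*$ is optimal, then
$$\mathsf{err}(\hat f)\le\mathbb E_x\Bigl[(g-\hat g)(x)\bigl(\mathbb I[f^*(x)=y_x]-\mathbb I[\hat f(x)=y_x]\bigr)\Bigr]\le\|\hat g-g\|.\tag{1}$$

Both algorithms below are built from one operation. For $\eta$ a negative power of two, to *measure $x$ to precision $\eta$* is to find $\lfloor g(x)/\eta\rfloor$. One value query does this, and also allows $\eta=0$, meaning that $g(x)$ is found exactly.

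Comparisons can also measure. For an integer $0\le a\le1/\eta$, the test $g(x)\ge a\eta$ is the comparison $\eta^{-1}g(x)\ge a\,g(x_0)$, of order at most $2/\eta$. If $g(x)$ is known to lie in an interval of length $w$, binary search uses at most $\lceil\log_2(w/\eta+2)\rceil$ such tests. This is the search used by Comptron.

The *version space* $V$ consists of the members of $\mathcal C_k(g)$ that agree with all measurements so far. It always contains $g$. The *width* at $x$ and the *upper envelope* are
$$w_V(x)=\sup_{\phi,\psi\in V}|\phi(x)-\psi(x)|,\qquad \hat g(x)=\sup_{\phi\in V}\phi(x).$$
Widths never increase, and $0\le\hat g-g\le w_V$.

### 4.1 Estimating the gaps at a fixed order

The main step is to show that only a few coordinates can be moved one at a time within a cell.

**Lemma 1.** *Let $0<t\le1$ and $\eta\le t/(4k)$. Suppose that $z_1,\dots,z_s\in S$ and $\phi_1,\dots,\phi_s\in\mathcal C_k(g)$ satisfy*
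$$|\phi_j(z_j)-g(z_j)|>t/2\qquad\text{and}\qquad|\phi_j(z_l)-g(z_l)|\le\eta\quad\text{for }l\ne j.$$
*Then $s\le h(9/t)^{1/h}$.*

*Proof.* Let $\sigma_j$ be the sign of $\phi_j(z_j)-g(z_j)$. For each $\alpha\in\mathbb Z_{\ge0}^s$ with $\sum_j\alpha_j=h$, put
$$L_\alpha(\phi)=\sum_j\alpha_j\sigma_j\phi(z_j)\in[-h,h].$$
Take $\alpha\ne\beta$ with $L_\alpha(g)\ge L_\beta(g)$. The two vectors have the same sum, so $\alpha_j<\beta_j$ for some $j$. The form $L_\alpha-L_\beta$ has integer coefficients of total size at most $2h\le k$, so its sign is constant on the cell. Hence
$$0\le(L_\alpha-L_\beta)(\phi_j)\le(L_\alpha-L_\beta)(g)-t/2+k\eta.$$
The $\binom{s+h-1}{h}$ numbers $L_\alpha(g)$ are therefore at least $t/4$ apart. It follows that $s^h/h!\le1+8h/t\le9h/t$. The claim follows from $h\cdot h!\le h^h$. ∎

As a result, a small random sample settles half of the uncertain contexts.

**Lemma 2.** *Let $t,\eta$ be as above and put $r(t)=\lceil2h(9/t)^{1/h}\rceil$. Fix a version space and a nonempty $A\subseteq S$. Measure $r(t)$ independent draws from $\mathcal D(\cdot\mid A)$ to precision $\eta$, and let $A'$ be the set of points of $A$ whose width then exceeds $t$. Then $\mathbb E[\mathcal D(A')]\le\mathcal D(A)/2$.*

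The proof is in Appendix B. Our first algorithm applies this lemma at each scale. It halves more often at the coarse scales, where halving is cheap, and this avoids a logarithmic loss.

> **Algorithm 1 (Sieve).** *Input:* an integer $J\ge1$.
>
> Set $V=\mathcal C_k(g)$ and $S_0=S$. Let $\kappa$ be the power of two in $[4k,8k)$. For $j=1,\dots,J$, with $t=2^{-j}$:
>
> 1. Repeat $3(J-j+1)$ times: let $A=\{x\in S_{j-1}:w_V(x)>t\}$. If $A\neq\emptyset$, measure $r(t)$ independent draws from $\mathcal D(\cdot\mid A)$ to precision $t/\kappa$ and update $V$.
> 2. Set $S_j=\{x\in S_{j-1}:w_V(x)\le t\}$.
>
> *Output:* the upper envelope $\hat g$.

**Proposition 1.** *Sieve uses at most $C_k2^{J/h}$ value queries, or at most $C_k2^{J/h}$ unrestricted comparisons, and satisfies $\mathbb E\|\hat g-g\|^2\le2\cdot4^{-J}$.*

*Proof.* The width is at most $2^{-j}$ on $S_j$. By Lemma 2, $\mathbb E[\mathcal D(S_{j-1}\setminus S_j)]\le8^{-(J-j+1)}$. Thus
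$$\mathbb E\|\hat g-g\|^2\le4^{-J}+\sum_{j=1}^J8^{-(J-j+1)}4^{-(j-1)}\le2\cdot4^{-J}.$$
We have $r(2^{-j})\le19h\,2^{j/h}$ and $1-2^{-1/h}\ge1/(2h)$. So the number of measurements is at most
$$57h\,2^{J/h}\sum_{i\ge0}(i+1)2^{-i/h}\le228h^3\,2^{J/h}.$$
A point measured at scale $t$ already has width at most $2t$. It therefore costs one value query or at most $\lceil\log_2(16k+2)\rceil$ comparisons. ∎

Given a budget of $m\ge1$ queries of either type, take the largest $J$ that fits. If none fits, then $m\le C_k$ and the trivial bound $\|\hat g-g\|\le1$ suffices. In both cases,
$$\mathbb E\|\hat g-g\|^2\le C_k\,m^{-2h}.\tag{2}$$

### 4.2 Estimating the gaps with a fixed budget

When $m$ is small, a greedy choice does better.

> **Algorithm 2 (Greedy).** *Input:* a budget $m\ge0$ and a precision $\eta\ge0$.
>
> Set $V=\mathcal C_k(g)$. For $i=1,\dots,m$, measure a point $z_i$ of largest width to precision $\eta$ and update $V$.
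>
> *Output:* the upper envelope $\hat g$.

Its analysis uses the number of integer vectors in dimension $d$ with $\ell_1$ norm at most $r$, which is
$$N(d,r)=\sum_{i\ge0}2^i\binom di\binom ri.$$

**Proposition 2.** *For every $x\in S$, Greedy satisfies*
$$0\le\hat g(x)-g(x)\le k\eta+5\binom{m+h}{m+1}^{-1}.$$

*Proof.* Let $V_i$ be the version space after $i$ steps. Put $z_0=x_0$, and let $z_{m+1}$ have the largest width $w$ under $V_m$. We may assume $w>k\eta$. Fix $w'\in(k\eta,w)$.

For $1\le i\le m+1$, the width of $z_i$ under $V_{i-1}$ is at least $w$. Hence some difference $\delta_i$ of two members of $V_{i-1}$ satisfies
$$\delta_i(z_i)\ge w',\qquad|\delta_i(z_l)|\le\eta\quad\text{for }0\le l<i.\tag{3}$$
The function $\delta_0=g$ satisfies (3) as well.

Let $d=m+2$ and $N=N(d,h)$. For $\alpha\in\mathbb Z^d$ put $L_\alpha(\phi)=\sum_{l=0}^{m+1}\alpha_l\phi(z_l)$. List the vectors with $\|\alpha\|_1\le h$ as $\alpha^1,\dots,\alpha^N$, in nondecreasing order of $L_\alpha(g)$. Put $q^j=\alpha^{j+1}-\alpha^j$, so that $\|q^j\|_1\le k$.

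For every $\phi$ in the cell, the sequence $L_{\alpha^j}(\phi)$ is nondecreasing and lies in $[-h,h]$. Therefore
$$\sum_{j=1}^{N-1}|L_{q^j}(\delta_i)|\le4h\qquad\text{for each }i.$$
On the other hand, if $i$ is the last nonzero coordinate of $q^j$, then (3) gives $|L_{q^j}(\delta_i)|\ge w'-k\eta$. Summing over $i$ and $j$ yields
$$(N-1)(w'-k\eta)\le4hd.$$
Finally, $2^i\ge8i^2/9$ for integers $i\ge1$, so Vandermonde's identity gives
$$N-1\ge\frac89\,dh\sum_{i\ge1}\binom{d-1}{i-1}\binom{h-1}{i-1}=\frac89\,dh\binom{m+h}{m+1}.$$
Letting $w'\to w$ completes the proof. ∎

### 4.3 From gap estimates to excess risk

We use two standard tools. The first is a maximal inequality [vdVW96, Theorems 2.6.4 and 2.14.1]. If $(X_i,W_i)$ are i.i.d. copies of $(X,W)$ and $\mathcal A$ is a class of sets of VC dimension at most $v$, then
$$\mathbb E\sup_{A\in\mathcal A}\Bigl|\frac1n\sum_{i=1}^nW_i\,\mathbb I[X_i\in A]-\mathbb E\bigl[W\,\mathbb I[X\in A]\bigr]\Bigr|\le C\sqrt{\frac{v\,\mathbb E[W^2]}{n}}.\tag{4}$$
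We apply it to the sets $\{x:f(x)=y_x\}$, whose VC dimension is that of $\mathcal F$. The second tool is the usual bound for least squares over a finite class, proved in Appendix B.

**Lemma 3.** *Let $\mathcal N\subset[0,1]^S$ be finite and contain a point within $\varepsilon$ of $g$. The least-squares fit $\hat g\in\mathcal N$ to ratings of $m$ independent draws from $\mathcal D$ satisfies*
$$\mathbb E\|\hat g-g\|^2\le\tfrac94\varepsilon^2+\tfrac9m\log|\mathcal N|.$$

*Upper bounds in Theorem 1.* Equations (1) and (2) give the bound $C_km^{-h}$. For the other term of part (a), we may assume $m\ge2$. Spend $\lceil m/2\rceil$ queries on Sieve, and the other $n=\lfloor m/2\rfloor$ on fresh draws $X_i\sim\mathcal D$. Output a maximizer of
$$G(f;\hat g)+\frac1n\sum_{i=1}^n(g-\hat g)(X_i)\,\mathbb I[f(X_i)=y_{X_i}].$$
Given $\hat g$, this is an unbiased estimate of $G(f;g)$, and the excess risk is at most twice its largest error over $\mathcal F$. By (4) and (2), the expected risk is at most $C_km^{-h}\sqrt{v/m}$.

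Part (b) follows from (1) and Proposition 2 with $\eta=0$. For part (c), take $k=2h$ and $m=h-1$. The risk is then at most $5/\binom{2h-1}{h}\le10\cdot2^{-h}$. ∎

*Upper bound in Theorem 3.* Choose $J$ with $4\cdot2^{-J}\le\varepsilon<8\cdot2^{-J}$. Let $P$ be a finite subset of $\mathcal C_k(g)$ with pairwise distances greater than $\varepsilon$. Draw $\phi$ uniformly from $P$ and run the comparison version of Sieve with true gap $\phi$. It starts from the same cell for every $\phi$, and asks at most $T\le C_k\varepsilon^{-1/h}$ binary questions.

By Proposition 1 and Markov's inequality, $\|\hat g-\phi\|\le\varepsilon/2$ with probability at least $1/2$. For each random seed there are at most $2^T$ outputs, and each is within $\varepsilon/2$ of at most one point of $P$. Thus $|P|\le2^{T+1}$. A maximal such $P$ is an $\varepsilon$-net. ∎

*Upper bound in Theorem 2.* The learner knows the cell, so it can form an $\varepsilon$-net with $\varepsilon=m^{-h/(2h+1)}$. Theorem 3, Lemma 3 and (1) give risk $C_k\varepsilon$. Alternatively, it can maximize $\frac1m\sum_iW_i\,\mathbb I[f(X_i)=y_{X_i}]$, where $W_i$ is the rating of $X_i$. Since $\mathbb E[W_i^2]\le2$, inequality (4) gives risk $C\sqrt{v/m}$. ∎

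*Upper bounds in Theorem 4.* Part (a) follows from (1) and (2). For part (b), we have $h=\Lambda+5$. Run Greedy for $h-1$ steps, with $\eta$ the largest power of two not exceeding $\varepsilon/(2k)$. Then
$$0\le\hat g-g\le\varepsilon/2+10\cdot2^{-h}\le\varepsilon.\tag{5}$$
Each measurement takes $O(\Lambda)$ comparisons of order at most $8k/\varepsilon$. ∎

*Proof of Corollary 1.* Kane, Lovett and Moran [KLM19, Corollary 1.9 of the arXiv version] proved the following. If $Q\subset\mathbb Z^n$ has entries bounded by $k$ in absolute value, then the signs of $\langle q,g\rangle$ for all $q\in Q$ can be found deterministically with $O(n\log(nk)\log|Q|)$ sign queries from $Q\cup(Q-Q)$.

Take $Q$ to be the integer $\ell_1$ ball of radius $k=2\Lambda+10$, so that $|Q|\le(2n+1)^k$. This finds the cell on the sample with $O(kn\log^2(nk))$ comparisons of order $2k$. Now obtain (5) as above, and let $\hat f$ be the plug-in rule for the empirical distribution. Write $M(f)=\{i:f(x_i)\ne y_{x_i}\}$. Then
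$$\sum_{M(\hat f)}g(x_i)\le\sum_{M(\hat f)}\hat g(x_i)\le\sum_{M(f_{\rm ERM})}\hat g(x_i)\le\sum_{M(f_{\rm ERM})}(g(x_i)+\varepsilon).$$
Hence $\hat U_n(f_{\rm ERM})-\hat U_n(\hat f)\le\varepsilon|M(f_{\rm ERM})|/n$. Passing from $\hat U_n$ to $U$ adds at most $2\sup_f|U(f)-\hat U_n(f)|$. ∎

## 5 Information-theoretic lower bounds

We first find many gaps that can vary independently without changing any $k$-comparison. We then build a decision problem that depends on each of them.

### 5.1 Boxes of indistinguishable utilities

A *$(d,\rho)$-box* is a set
$$B=\{1\}\times\prod_{i=1}^d[a_i,a_i+\rho]\subset(0,1]^{d+1}$$
on which $\langle q,\cdot\rangle$ has constant sign for every $q\in\mathbb Z^{d+1}$ with $\|q\|_1\le k$. Decreasing $\rho$ preserves this property. We write $a=(1,a_1,\dots,a_d)$ for the lowest corner.

**Lemma 4.** *For every $k\ge2$ and $d\ge1$, a $(d,\rho)$-box exists for each of the following values:*
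$$\text{(a) }\ \rho=\frac1{4k^2(2d+2)^h},\qquad\text{(b) }\ \rho=(4k)^{-d},\qquad\text{(c) }\ \rho=\frac1{8k\,N(d+1,k)}.$$

Appendix C gives the constructions. In (a), all gaps are close to $1$, so a comparison can be close only if it has equally many terms on each side. This is why an odd order does not help.

**Instances.** Fix a box $B$. A *block* is a nonempty set $I_b\subseteq[d]$ together with a threshold $\theta_b\in(0,|I_b|]$. Given $\ell$ blocks and $\gamma\in B$, define the following contexts in $\mathbb R^\ell$, where $e_b$ is the $b$th basis vector.

- For each $b$ and $i\in I_b$, the point $x=i\,e_b$ has weight $1$ and $u^*(x,1)=\gamma_i$.
- For each $b$, the point $x=-e_b$ has weight $\theta_b$ and $u^*(x,1)=1$.

All other utilities are zero. Let $\mathcal D$ be proportional to the weights, whose total is $Z\le2\sum_b|I_b|$. Let $\mathcal F$ consist of the linear rules $f_\sigma(x)=\mathbb I[\langle\sigma,x\rangle>0]$ for $\sigma\in\{\pm1\}^\ell$. Its VC dimension is at most $\ell$. A single block with one element is the two-point instance of [BBDS21, Theorem 3].

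The answers to $k$-comparisons do not depend on $\gamma\in B$. A value query or a rating concerns at most one of $\gamma_1,\dots,\gamma_d$. With $\tau_b=\sum_{i\in I_b}\gamma_i-\theta_b$, the excess risk is
$$\mathsf{err}(f_\sigma)=\frac1Z\sum_b|\tau_b|\,\mathbb I[\sigma_b\tau_b<0]=\frac1{2Z}\sum_b\bigl(|\tau_b|-\sigma_b\tau_b\bigr).\tag{6}$$
In each proof below, we bound the average of (6) under a prior on $\gamma$.

### 5.2 Exact values

*Lower bound in Theorem 1(a).* Let $\ell=\min\{v,m\}$, $s=\lceil12m/\ell\rceil$ and $d=\ell s$, so that $12m\le d\le13m$. Take the box of Lemma 4(a), for which $\rho\ge c_km^{-h}$. Split $[d]$ into $\ell$ blocks of size $s$, with $\theta_b=\sum_{i\in I_b}(a_i+\rho/2)$. For independent uniform signs $\xi_i$, put
$$\gamma_i=a_i+\rho(1+\xi_i)/2.\tag{7}$$
Then $\tau_b=\rho\,\Xi_b/2$, where $\Xi_b=\sum_{i\in I_b}\xi_i$. Since $\mathbb E[\Xi_b^2]=s$ and $\mathbb E[\Xi_b^4]\le3s^2$, Hölder's inequality gives $\mathbb E|\Xi_b|\ge\sqrt{s/3}$.

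Let $m_b$ be the number of signs that the learner reveals in block $b$, and let $O_b$ be their sum. Each newly revealed sign is uniform given the past, so $\mathbb E[O_b^2]=\mathbb E[m_b]$. The unrevealed signs are uniform given the transcript and the learner's seed. Hence
$$\sum_b\mathbb E[\sigma_b\Xi_b]=\sum_b\mathbb E[\sigma_bO_b]\le\sum_b\sqrt{\mathbb E[m_b]}\le\sqrt{\ell m}.$$
By (6) and $Z\le2d$,
$$\mathbb E[\mathsf{err}]\ge\frac{\rho}{8d}\Bigl(\sqrt{\ell d/3}-\sqrt{\ell m}\Bigr)\ge\frac\rho{104}\sqrt{\frac\ell m}.\qquad∎$$

*Lower bounds in Theorem 1(b) and (c).* Let $d=m+1$, and use the single block $[d]$ with $\theta=\sum_{i=1}^da_i+\rho/2$. The class has two rules. Let $\gamma$ be uniform on $d+1$ points: the corner $a$, where $\tau=-\rho/2$, and the points $a+\rho e_i$ for $i\in[d]$, where $\tau=\rho/2$.

Fix the learner's seed. On $\gamma=a$ it leaves some coordinate $i$ unqueried. It therefore gives the same output on $a+\rho e_i$, and is wrong on one of the two. A wrong output costs at least $\rho/(4d)$, so
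$$\mathfrak M^{\rm val}_k(m,1)\ge\frac{\rho}{4(m+1)(m+2)}.$$
Lemma 4(b) gives part (b). Lemma 4(c) and the bound $N(m+2,k)\le3^{m+2}2^k$ give risk at least $e^{-C(k+m)}$, which proves part (c). ∎

### 5.3 Noisy ratings and entropy

*Lower bound in Theorem 2.* Let $d=\min\{v,\lfloor m^{1/(2h+1)}\rfloor\}$ and
$$\rho=\frac{1}{4^{h+1}k^2}\sqrt{\frac dm}.$$
Since $\sqrt{d/m}\le d^{-h}$ and $2d+2\le4d$, Lemma 4(a) provides a $(d,\rho)$-box. Use the $d$ blocks $\{i\}$, with thresholds $a_i+\rho/2$, and the prior (7).

We apply Assouad's method. Let $P_\xi$ be the law of the seed and transcript under $\xi$. Let $\xi^{(i)}$ be $\xi$ with its $i$th sign flipped, and let $m_i$ be the number of ratings of $\gamma_i$. The chain rule gives
$$\mathrm{KL}(P_\xi\,\|\,P_{\xi^{(i)}})=\rho^2\,\mathbb E_\xi[m_i]/2.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_\xi,P_{\xi^{(i)}})$ over $i$ and $\xi$ is at most $\frac\rho2\sqrt{m/d}\le\frac12$. Also,
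$$\Pr[\sigma_i\ne\xi_i]\ge\tfrac12\bigl(1-\mathbb E\,\mathrm{TV}(P_\xi,P_{\xi^{(i)}})\bigr).$$
So at least $d/4$ blocks are wrong in expectation, and each costs at least $\rho/(4d)$. The risk is at least $\rho/16$, which has the claimed order. ∎

*Lower bound in Theorem 3.* Put the uniform distribution on the $d+1$ coordinates of the box in Lemma 4(a), with $d\ge8$. The box lies in one cell. By the Varshamov–Gilbert bound, it has at least $2^{d/8}$ vertices that pairwise differ in at least $d/8$ coordinates. These are at distance at least $\rho/4$ from each other. Thus $H_k(\varepsilon)\ge(d/8)\log2$ whenever $\varepsilon<\rho/8$. For small $\varepsilon$, this allows $d\ge c_k\varepsilon^{-1/h}$. ∎

### 5.4 Yes/no questions

**Lemma 5.** *Suppose that a $(d,\rho)$-box exists, that $R\ge256$ is an integer, and that $m\le(d/4)\log_2R$. Then there is a pair $(\mathcal F,\mathcal D)$ on which every learner with unlimited $k$-comparisons and $m$ yes/no questions has worst-case risk at least $\rho/(16R^2)$.*

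*Proof.* Draw each $\gamma_i$ independently and uniformly from $\{a_i+j\rho/R:0\le j<R\}$. For each $i$, create $R-1$ blocks $\{i\}$, whose thresholds are the midpoints between consecutive values. Then $Z\le2dR$, and each wrong block costs at least $\rho/(4dR^2)$.

Say that a rule *solves* $i$ if it is right on all blocks of $i$. A fixed rule solves $i$ for at most one value of $\gamma_i$. It therefore solves at least $d/2$ coordinates with probability at most $2^dR^{-d/2}$. For each seed the learner has at most $2^m$ possible outputs. So it solves at least $d/2$ coordinates with probability at most
$$2^{m+d}R^{-d/2}\le R^{-d/8}\le\tfrac12.$$
Its risk is thus at least $\frac12\cdot\frac d2\cdot\frac{\rho}{4dR^2}$. ∎

*Lower bounds in Theorem 4.* For part (a), take $R=256$, $d=m$ and the box of Lemma 4(a).

For part (b), take $d+1=\lfloor\Lambda/50\rfloor$. For small $\varepsilon$ we have $k\le160(d+1)$, so
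$$N(d+1,k)\le2^{d+1}\binom{d+1+k}{d+1}\le(322e)^{d+1}\le2^{\Lambda/5}.$$
Lemma 4(c) then gives a box with $\rho\ge\varepsilon^{1/3}$. With $R=\lfloor\varepsilon^{-1/4}\rfloor$, we have $\rho/(16R^2)\ge\varepsilon^{5/6}/16>\varepsilon$. By Lemma 5, risk $\varepsilon$ requires $m>(d/4)\log_2R=\Omega(\Lambda^2)$. ∎

# Appendices

## A Other related work

**Combining ordinal and cardinal feedback.** The method of [XBSD20] runs isotonic regression along the given ranking, and its lower bound perturbs a function without changing that ranking. The mechanisms of [ABFV21] search along each voter's ranking with value queries, and are judged by a multiplicative distortion. Both use the order of single values. Our exponents come from the order of $h$-fold sums.

**Ordinal embedding.** Ellenberg and Jain [EJ19] ask how well triplet comparisons determine points that are densely spread in an interval. Their lower bound perturbs a set with no three-term arithmetic progression. Lemma 4(a) follows the same principle, that avoiding short additive relations leaves room to move, and uses the sets of Bose and Chowla [BC62]. We assume no density, and the error is controlled by the number of additional queries.

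**Active learning.** The leave-one-out argument in Lemma 2 is familiar from Clarkson's algorithm [Cla95], the star number of Hanneke and Yang [HY15], and the inference dimension used in [KLM19]. The new input is Lemma 1, which bounds a scale-sensitive star number for every cell. The work [KLM19] bounds the cost of finding a cell, whereas we study the uncertainty that remains inside it.

**Numerical integration.** Gaining a factor $m^{-1/2}$ by approximating first and then sampling the residual is a classical idea. So is the use of random signs to prove that this gain is optimal. Both go back to Bakhvalov [Bak59].

## B Deferred proofs from Section 4

### B.1 Proof of Lemma 2

Write $r=r(t)$, and draw $X_1,\dots,X_{r+1}$ independently from $\mathcal D(\cdot\mid A)$. Call $j$ *bad* if the width at $X_j$ exceeds $t$ after the other $r$ draws are measured.

The version space obtained from those measurements contains $g$. If $j$ is bad, it also contains some $\phi_j$ with $|\phi_j(X_j)-g(X_j)|>t/2$. This function satisfies $|\phi_j(X_l)-g(X_l)|\le\eta$ for $l\ne j$. Lemma 1, applied to the bad indices, shows that there are at most $r/2$ of them. By exchangeability,
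$$\frac{\mathbb E[\mathcal D(A')]}{\mathcal D(A)}=\Pr[r+1\text{ is bad}]\le\frac{r/2}{r+1}\le\frac12.\qquad∎$$

### B.2 Proof of Lemma 3

Let the ratings be $g(X_i)+\zeta_i$. For $\phi\in\mathcal N$, put $\delta=\phi-g$ and
$$E_\phi=\sum_{i=1}^m\bigl(\delta(X_i)^2-2\zeta_i\delta(X_i)\bigr).$$
The fit $\hat g$ minimizes $E_\phi$. Comparing it with a point within $\varepsilon$ of $g$ gives $\mathbb E[E_{\hat g}]\le m\varepsilon^2$.

Integrating out the Gaussian noise and using $e^{-x/8}\le1-x/9$ on $[0,1]$, we get
$$\mathbb E\bigl[e^{-E_\phi/4}\bigr]=\Bigl(\mathbb E\bigl[e^{-\delta(X_1)^2/8}\bigr]\Bigr)^m\le e^{-m\|\delta\|^2/9}.$$
Summing over $\phi$ and applying Jensen's inequality yields
$$\mathbb E\max_{\phi\in\mathcal N}\Bigl(\frac m9\|\phi-g\|^2-\frac14E_\phi\Bigr)\le\log|\mathcal N|.$$
Evaluating at $\phi=\hat g$ proves the lemma. ∎

## C Deferred proofs from Section 5

### C.1 Proof of Lemma 4

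On a box, $\langle q,\gamma\rangle$ differs from $\langle q,a\rangle$ by at most $k\rho$. For (a) and (c), it therefore suffices to show that $|\langle q,a\rangle|>k\rho$ whenever $0<\|q\|_1\le k$.

**(a)** The Bose–Chowla theorem [BC62] gives, for every prime $p$ and $h\ge2$, a set of $p$ integers in $[1,p^h]$ in which distinct multisets of size $h$ have distinct sums. For $h=1$ the same statement is trivial. Choose a prime $p\in[d+1,2d+2]$ and put $K=(2d+2)^h$. After a translation we have integers $0=b_0<b_1<\dots<b_d<K$ with this property. Set
$$a_i=1-\frac{b_i}{2kK},\qquad\rho=\frac1{4k^2K}.$$
For $i\ge1$, the interval $[a_i,a_i+\rho]$ lies in $(0,1)$.

If $\sum_iq_i\ne0$, then $|\langle q,a\rangle|\ge1-\frac12>k\rho$. Otherwise, the positive and negative parts of $q$ are distinct multisets of the same size, which is at most $h$. Pad both with copies of $b_0$ to size $h$. Their sums differ, so $\langle q,b\rangle$ is a nonzero integer. Hence $|\langle q,a\rangle|\ge1/(2kK)>k\rho$.

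**(b)** Set $a_i=(4k)^{-i}$. Every $\gamma$ in the box satisfies $a_i\le\gamma_i\le2a_i$. If $i$ is the first nonzero coordinate of $q$, its term has absolute value at least $a_i$. The later terms total at most $k\cdot2(4k)^{-i-1}=a_i/2$ in absolute value. So $\langle q,\gamma\rangle$ has the sign of $q_i$ throughout the box.

**(c)** Draw $a_1,\dots,a_d$ independently and uniformly from $(0,1/2)$. If $q_i\ne0$ for some $i\ge1$, then $\langle q,a\rangle$ has density at most $2$, so $\Pr[|\langle q,a\rangle|\le k\rho]\le4k\rho$. A union bound over $q$ gives total probability at most $4k\rho\,N(d+1,k)=1/2$. The remaining nonzero vectors satisfy $|\langle q,a\rangle|=|q_0|\ge1>k\rho$. Thus a suitable corner $a$ exists. ∎
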